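\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\sech}{sech}
\newcommand{\D}{\mathcal D}

\title{Sharp Performance Guarantees for Multi-Robot Informative Path Planning on Transects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much does a robot team lose if its path planner remembers only the last $m$ columns of a Gaussian process field? For $k$ robots on a transect of $n$ columns with length-scale $\ell_1$, Cao, Low, and Dolan stated loss bounds that are quadratic in $n$ and diverge as the noise vanishes. Their proofs assume that variance reduction is submodular. We prove, without this assumption and at every noise level, that their entropy-based planner loses at most
\[
-\frac k2\sum_{d=m+1}^{n-1}(n-d)\log\bigl(1-e^{-d/\ell_1^2}\bigr).
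\]
This is exactly the worst-case error of the Markov approximation. There are fields on which the planner's actual loss approaches a fraction $1-1/k$ of it. The same construction shows that both earlier guarantees, which decay like $e^{-(m+1)^2/\ell_1^2}$, are false without the assumption for every $m$. For mutual information we obtain a similarly tight guarantee with a planner that needs half as much history as before. We also give an approximation scheme for both criteria that runs in time polynomial in the number of robots. The main tool is a sharp bound on the partial correlations of the squared exponential kernel that holds for every sampling pattern.
\end{abstract}

\noindent{\bf Keywords:} active sensing, Gaussian process, non-myopic path planning, maximum-entropy sampling, screening effect

\section{Introduction}
Robots that survey a lake or a bay can measure only a small part of it, so their paths should be as informative as possible. The usual criteria, entropy and mutual information, couple every observation with all the others. To make planning tractable on a long transect, Low, Dolan, and Khosla \cite{LDK} conditioned each new observation on the preceding column only. Cao, Low, and Dolan \cite{CLD} extended the memory to $m$ columns. Their algorithms, MEPP$(m)$ for entropy and M$^2$IPP$(m)$ for mutual information, take time exponential in $m$, so the following question matters:
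\begin{quote}
How much memory does a planner need in order to be near-optimal?
\end{quote}

Theorems 2 and 4 of \cite{CLD} offer an answer. Their statements carry no hypothesis on the field beyond the model. However, Lemma 7 of \cite{CLD}, on which both rest, uses submodularity of variance reduction \cite{DK}, a property that the authors expect to hold often in practice. We show that it can fail for three consecutive locations, and that the two theorems fail as well. We replace them by unconditional guarantees with matching lower bounds.

Other work does not settle the question. The guarantees in \cite{KSG} for sensor placement are constant-factor ones, and those in \cite{Jak} concern a variance threshold. Maximum-entropy sampling can be solved exactly when the covariance matrix or its inverse is tridiagonal \cite{AL,FL}, which is not the case here. For an arbitrary covariance matrix, the entropy problem is determinant maximization under a partition constraint. The recent algorithms for it \cite{BX,SV} lose $O(1)$ nats per observation, and in that generality the loss cannot be made arbitrarily small unless P${}={}$NP \cite{CM}.

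In spatial statistics, the Markov approximation goes back to Vecchia \cite{Vec}, and its accuracy is attributed to the \emph{screening effect} \cite{Ste}. Exponential screening has been proved for Green's functions of elliptic operators \cite{SSO}, a class that excludes the squared exponential kernel. General results on the decay of inverse matrices \cite{DMS} give rates that depend on the condition number, which is very large for a smooth field with little noise. For a single fully sampled noise-free row, the partial correlations are known exactly from the Rogers--Szeg\H{o} polynomials \cite[Section 1.6]{Sim}. We prove that this classical case is the worst one among all sampling patterns. Our contributions are:
\begin{itemize}
\item a sharp screening inequality, valid for all length-scales and noise levels (Section~\ref{se:scr});
\item an unconditional guarantee for MEPP$(m)$ that is linear in $k$ and $n$, with lower bounds showing that its constant and its rate in $m$ are optimal (Section~\ref{se:ent});
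\item an unconditional guarantee for M$^2$IPP$(m)$, and a faster planner for mutual information with a tight guarantee (Section~\ref{se:mi});
\item a planner for either criterion whose loss per observation is arbitrarily small and whose running time is polynomial in the team size (Section~\ref{se:team}).
\end{itemize}

\section{Background}
\subsection{Transect Sampling Task}
We use the model of \cite{CLD}. The domain $\D$ is a grid with $n$ columns and $r$ rows. Location $y$ lies in column $i_y$ and row $j_y$. The team samples a set $x_i$ of $k\le r$ locations in each column $i$ and leaves the rest of that column, $u_i$, unobserved. There are $\chi=\binom rk$ choices per column. We write $x_{a:b}=x_a\cup\dots\cup x_b$ and $x=x_{1:n}$, and likewise for $u$. Paths are \emph{straight} if they use the same rows in every column.

The \emph{loss} of a planner is the optimal value of the criterion minus the value of the paths it returns. Running times count operations on real numbers, and logarithms are natural.

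\subsection{Gaussian Process-Based Anisotropic Field}
The measurements $(Z_y)_{y\in\D}$ are jointly Gaussian with squared exponential covariance. Let $\ell_1$ and $\ell_2$ be the length-scales along and across the transect, in units of the grid spacing (these are $\ell_1',\ell_2'$ in \cite{CLD}). Let $\eta\ge0$ be the noise-to-signal ratio. The signal variance does not affect any loss, so we set it to $1$. Then
\[
\Sigma_{yz}=q^{(i_y-i_z)^2}p^{(j_y-j_z)^2}+\eta\,\delta_{yz},
\qquad q=e^{-1/(2\ell_1^2)},\quad p=e^{-1/(2\ell_2^2)} .
\]
This matrix is positive definite even when $\eta=0$. The correlation of two horizontal neighbors is $\bar q=q/(1+\eta)$.

For sets of locations we abbreviate $H(Z_S)=\frac12\log\det(2\pi e\,\Sigma_{SS})$ to $H(S)$, and similarly for conditional entropy and mutual information. Let $Y,F,C$ be disjoint, and let $\Sigma_{YF|C}=\Sigma_{YF}-\Sigma_{YC}\Sigma_{CC}^{-1}\Sigma_{CF}$. The \emph{partial canonical correlations} of $Y$ and $F$ given $C$ are the $\min\{|Y|,|F|\}$ singular values $\rho_1\ge\rho_2\ge\cdots$ of $\Sigma_{YY|C}^{-1/2}\Sigma_{YF|C}\Sigma_{FF|C}^{-1/2}$. They satisfy
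\begin{equation}\label{eq:cc}
I(Y;F\mid C)=-\tfrac12\sum\nolimits_j\log(1-\rho_j^2).
\end{equation}

\section{Screening Along the Transect}\label{se:scr}
\noindent{\bf Notations.} Define
\begin{equation}\label{eq:gamma}
\gamma=\max\left\{\frac1{2\ell_1^2},\ \frac{\pi}{\ell_1\sqrt{8\log\bigl(e+(2+10\ell_1)(1+3\ell_2)/\eta\bigr)}}\right\},
\end{equation}
where the second entry is $0$ if $\eta=0$. For $d\ge1$ let
\[
g(d)=\log\coth(\gamma d),\qquad h(d)=\min\bigl\{-\tfrac12\log(1-q^{2d}),\ g(d)\bigr\}.
\]
When $\eta=0$, the minimum is its first entry.

\begin{theorem}[Screening]\label{th:scr}
Let $Y$ and $F$ be subsets of two columns that are $d\ge1$ apart. Let $C$ be disjoint from both, and let $\kappa=\min\{|Y|,|F|\}$.
\begin{enumerate}
\item[(a)] If $C$ lies between the two columns, then $\rho_1\le q^d$ and $I(Y;F\mid C)\le\kappa\,h(d)$.
\item[(b)] For arbitrary $C$, we have $\rho_1\le\sech(\gamma d)$ and $I(Y;F\mid C)\le\kappa\,g(d)$. This also holds for a Gaussian vector with covariance $\Sigma^{-1}$.
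\item[(c)] If $\eta=0$ and $Y\cup C\cup F$ consists of the same $\kappa$ rows in $d+1$ consecutive columns, then $I(Y;F\mid C)=-\frac\kappa2\log(1-q^{2d})$. So (a) is sharp.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{ap:scr}. Prior correlations decay like $q^{d^2}$, but by (c) partial correlations can be as large as $q^d$. It is the partial correlations that control a Markov planner.

Our guarantees use the sums
\[
\beta_m=\sum_{d=m+1}^{n-1}(n-d)\,h(d),\qquad \bar\beta_m=\sum_{d=m+1}^{n-1}(n-d)\,g(d).
\]
From $\log(1+z)\le z$ and $\sum_{d>m}(e^{ad}-1)^{-1}\le(1+1/a)/(e^{a(m+1)}-1)$ for $a>0$, we get
\begin{equation}\label{eq:closed}
\beta_m\le\frac{n\,(1+\ell_1^2)}{2\,(e^{(m+1)/\ell_1^2}-1)},\qquad
\beta_m\le\bar\beta_m\le\frac{n\,(2+1/\gamma)}{e^{2\gamma(m+1)}-1}.
\end{equation}

\section{Entropy-Based Path Planning}\label{se:ent}
\noindent{\bf The planner MEPP$(m)$.} The goal is to maximize $H(x)$. For $1\le m<n$, MEPP$(m)$ maximizes instead the surrogate
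\[
H_m(x)=H(x_{1:m})+\sum_{i=m+1}^nH(x_i\mid x_{i-m:i-1}).
\]
Dynamic programming does this in $O(\chi^{m+1}[n+(km)^3])$ time \cite[Theorem 1]{CLD}. The loss bound stated in \cite[Theorem 2]{CLD} is
\begin{equation}\label{eq:old}
[k(n-m)]^2\,\Lambda_m,\qquad\text{where }\Lambda_m=\log\Bigl(1+\frac{q^{2(m+1)^2}}{\eta(1+\eta)}\Bigr).
\end{equation}

\begin{theorem}[Performance Guarantee]\label{th:ent}
For all $\ell_1,\ell_2>0$, all $\eta\ge0$, and all paths $x$,
\[
0\le H_m(x)-H(x)\le k\beta_m .
\]
The upper bound is an equality for straight paths when $\eta=0$. The loss of \emph{MEPP}$(m)$ is at most $k\beta_m$.
\end{theorem}
The proof is in Appendix~\ref{ap:ent}. Three consequences follow.

First, by \eqref{eq:closed}, the loss per observation is at most $\delta$ once $m+1\ge\frac1{2\gamma}\log(1+(2+1/\gamma)/\delta)$. This memory does not depend on $n$, $k$, or $r$. For fixed $\eta>0$ and $\ell_2$, it is linear in $\ell_1$ up to logarithmic factors.

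Second, the total loss is at most $\epsilon$ once $m+1\ge\ell_1^2\log(1+kn(1+\ell_1^2)/(2\epsilon))$. For fixed $r$ and $\ell_1$, the running time is then polynomial in $n$ and $1/\epsilon$, uniformly in $\eta$ and $\ell_2$.

Third, the error bound holds for each set of paths separately. The guarantee therefore remains valid if the planner and the optimum are subject to the same obstacles or motion constraints.

\begin{theorem}[Tightness]\label{th:entlow}
The following hold however \emph{MEPP}$(m)$ breaks ties.
\begin{enumerate}
\item[(a)] Fix $m\ge1$, $k\ge2$, $\eta\ge0$, and $\delta>0$, and let $r=2k-1$. For every sufficiently small $q$ there is $p\in(q,1)$ such that, for all $n\ge q^{-2m-1}$, the loss is at least
\[
(1-\delta)\,\frac{k-1}2\,n\,\bar q^{\,2m+2}.
\]
\item[(b)] Let $\eta=0$, $k=2$, and $r=3$. There is an absolute constant $q_0>0$ such that, for every $q\le q_0$ and every $m\ge1$, some $p\in(q,1)$ makes the loss at least $\frac14nq^{2m+2}$ for all large $n$.
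\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{ap:entlow}. As $q\to0$ we have $k\beta_m\le(1+o(1))\frac k2nq^{2m+2}$. By (a) with $\eta=0$, the loss therefore comes arbitrarily close to a fraction $1-1/k$ of the guarantee. So for no $m$ can $k\beta_m$ be multiplied by a universal constant less than $1$. By (b), the rate $e^{-m/\ell_1^2}$ is also optimal when a small $\ell_1$ is held fixed and $m$ grows.

Part (a) refutes \eqref{eq:old} for every $m\ge1$, $k\ge2$, and $\eta>0$. Indeed, take $n=\lceil q^{-2m-1}\rceil$ and let $q\to0$. Then
\begin{equation}\label{eq:refute}
n^2\Lambda_m=O\bigl(nq^{2m^2+2m+1}\bigr)=o\bigl(nq^{2m+2}\bigr),
\end{equation}
so the loss exceeds \eqref{eq:old} by an unbounded factor.

\section{Mutual Information-Based Path Planning}\label{se:mi}
\noindent{\bf The planner M$^2$IPP$(m)$.} The goal is now to maximize $I(x;u)$. For $n\ge2m+1$, M$^2$IPP$(m)$ maximizes
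\begin{equation}\label{eq:m2}
\begin{split}
I(x_{1:m};u_{1:2m})&+\sum_{i=m+1}^{n-m-1}I(x_i;u_{i-m:i+m}\mid x_{i-m:i-1})\\
&+I(x_{n-m:n};u_{n-2m:n}\mid x_{n-2m:n-m-1}).
\end{split}
\end{equation}
It keeps $2m$ columns of history and takes $O(\chi^{2m+1}[n+(rm)^3])$ time. Its stated loss bound is $k(n-2m)[rn+\frac12k(n-2m)]\Lambda_m$ \cite[Theorems 3 and 4]{CLD}.

\medskip\noindent{\bf The complementary planner CMIPP$(m)$.} A history of $m$ columns is enough. We have $I(x;u)=H(x)+H(u)-H(\D)$, and $H(\D)$ does not depend on the paths. We let CMIPP$(m)$ maximize $H_m(x)+H_m(u)$. Since $x_i$ determines $u_i$, this can be done with $V_{n+1}=0$ and, for $i=n,\dots,m+1$,
\begin{equation}\label{eq:dp}
\begin{split}
V_i(x_{i-m:i-1})=\max_{x_i}\bigl\{&H(x_i\mid x_{i-m:i-1})+H(u_i\mid u_{i-m:i-1})\\
&+V_{i+1}(x_{i-m+1:i})\bigr\}.
\end{split}
\end{equation}
The first $m$ columns are chosen to maximize $H(x_{1:m})+H(u_{1:m})+V_{m+1}(x_{1:m})$.

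\begin{theorem}[Time Complexity]\label{th:mitime}
\emph{CMIPP}$(m)$ runs in $O(\chi^{m+1}[n+(rm)^3])$ time.
\end{theorem}

\begin{theorem}[Performance Guarantee]\label{th:mi}
For all $\ell_1,\ell_2>0$ and $\eta\ge0$, the loss of \emph{CMIPP}$(m)$ is at most $r\beta_m$, and the loss of \emph{M$^2$IPP}$(m)$ is at most $k(\beta_m+2\bar\beta_m)$.
\end{theorem}

\begin{theorem}[Tightness]\label{th:milow}
Fix $m\ge1$, $k\ge1$, $\eta\ge0$, and $\delta>0$, and let $r=2k+1$. For each of the two planners and every sufficiently small $q$, there is $p\in(q,1)$ with the following property. For all $n\ge q^{-2m-1}$, and however ties are broken, the loss is at least
\[
(1-\delta)\,\frac{r-1}2\,n\,\bar q^{\,2m+2}\ \text{ for \emph{CMIPP}}(m),\qquad
(1-\delta)\,\frac k4\,n\,\bar q^{\,2m+2}\ \text{ for \emph{M$^2$IPP}}(m).
\]
\end{theorem}
The proofs are in Appendix~\ref{ap:mi}. CMIPP$(m)$ saves a factor $\chi^m$ in time, and its guarantee is tight up to the factor $1-1/r$. The guarantee for M$^2$IPP$(m)$ does not depend on $r$ and is tight up to an absolute constant. By \eqref{eq:refute}, Theorem~\ref{th:milow} refutes Theorem 4 of \cite{CLD} as stated, even for one robot.

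\section{Path Planning for Large Teams}\label{se:team}
The planners above enumerate all $\binom rk$ choices in a column. Theorem~\ref{th:scr} also holds with rows and columns exchanged. Combined with the shifting technique of Hochbaum and Maass \cite{HM}, it removes this enumeration.

\begin{theorem}[Time Complexity and Performance Guarantee]\label{th:team}
For either criterion, every $\eta\ge0$, and every integer $L\ge1$, paths with loss at most $5kn(\ell_1^4+\ell_2^4)/L$ can be computed in $O((rn)^3)+rn\,2^{O(L^2)}(k+1)^L$ time.
\end{theorem}
The algorithm and its analysis are in Appendix~\ref{ap:team}. For bounded length-scales, any fixed positive loss per observation is thus achievable in time polynomial in $n$, $r$, and $k$. For these fields, this improves on the constant loss per observation given by \cite{BX,SV}. The dependence on $L$ makes the result a theoretical one.

\section{Discussion}
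\noindent{\bf The submodularity assumption.} Take consecutive locations $y_0,y_1,y_2$ in one row. Observing $y_2$ alone reduces the variance at $y_0$ by $q^8/(1+\eta)$. If $y_1$ has already been observed, the reduction is at least $(q^2/(1+\eta)-q^4)^2/(1+\eta)$. This is larger whenever $2(1+\eta)q^2<1$. So submodularity fails on every field whose correlation along the transect is low enough, which is the regime the planners were designed for.

\medskip\noindent{\bf Size of the bounds.} The plankton field of \cite{CLD} has $r=8$, $n=45$, $\ell_1\approx0.702$, and $\eta\approx0.019$, and was run there with $m=1$. It satisfies $2(1+\eta)q^2<1$. Evaluating the formulas gives an entropy guarantee of about $0.43k$ nats, against about $29k^2$ from \eqref{eq:old}. For mutual information, CMIPP$(1)$ is guaranteed to lose at most about $3.4$ nats for any $k$, against a stated bound of about $250$ for M$^2$IPP$(1)$ with one robot. For larger $m$ the expressions of \cite{CLD} become smaller than ours, but they are not valid bounds in general. The running times and experiments in \cite{CLD} are unaffected by our results.

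\section{Conclusion}
The worst-case error of the $m$-th order Markov approximation on a transect is attained by straight paths in a noise-free field. It is linear in the number of observations and decays like $e^{-m/\ell_1^2}$, and the planners can lose almost all of it. Two questions remain open. We do not know the optimal rate for a given positive noise level, since \eqref{eq:gamma} is only a sufficient one. Also, our lower bounds concern these particular planners, so a different algorithm might achieve a better trade-off between time and loss.

\appendix
\section{Screening Along the Transect}\label{ap:scr}
\subsection{Proof of Some Lemmas}
The first lemma is a variant of the weighting argument of Combes and Thomas \cite{CT}. It needs no bound on the condition number.

\begin{lemma}\label{le:weight}
Let $\Gamma\succ0$ be a covariance matrix, and let $\Phi$ be a positive diagonal matrix with $\Phi\Gamma+\Gamma\Phi\succeq0$. Let $Y,F,C$ be disjoint index sets, and suppose that $\Phi$ equals $\alpha$ on $Y$ and $\alpha'$ on $F$. Then $\rho_1\le2\sqrt{\alpha\alpha'}/(\alpha+\alpha')$.
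\end{lemma}
\begin{proof}
Let $S=Y\cup F$ and let $v_S$ be arbitrary. Extend it to a vector $v$ by $v_C=-\Gamma_{CC}^{-1}\Gamma_{CS}v_S$ and by zero elsewhere. Then $\Gamma v$ vanishes on $C$ and equals $\Gamma_{SS|C}v_S$ on $S$. Hence
\[
0\le v^\top\Phi\Gamma v=\alpha\,v_Y^\top\Gamma_{YY|C}v_Y+(\alpha+\alpha')\,v_Y^\top\Gamma_{YF|C}v_F+\alpha'\,v_F^\top\Gamma_{FF|C}v_F .
\]
This holds for every real multiple of $v_Y$, so the discriminant is nonpositive:
\[
(\alpha+\alpha')^2(v_Y^\top\Gamma_{YF|C}v_F)^2\le4\alpha\alpha'\,(v_Y^\top\Gamma_{YY|C}v_Y)(v_F^\top\Gamma_{FF|C}v_F).\qedhere
\]
\end{proof}

Exponential weights lose a factor of up to $2$ in $\rho_1$. The sharp weights come from the next lemma.

\begin{lemma}\label{le:psd}
Let $\lambda_i=1-q^{2i}$ and $K_N=[q^{(i-j)^2}]_{0\le i,j<N}$. For every $d\ge1$,
\[
\bigl[(\lambda_d-\lambda_i\lambda_j)\,q^{(i-j)^2}\bigr]_{0\le i,j\le d}\succeq0 .
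\]
Moreover, $\det K_{N+1}/\det K_N=\lambda_1\cdots\lambda_N$.
\end{lemma}
\begin{proof}
For $t>1$ put
\[
\psi_l(i)=\prod_{s=0}^{l-1}(t^i-t^s),\qquad R_l(i,j)=\frac{\psi_l(i)\psi_l(j)}{\psi_l(l)} .
\]
Note that $\psi_l(l)>0$, and that $\psi_l(i)=0$ for $l>i$.

Suppose first that $t$ is prime. Then $R_l(i,j)$ is the classical count of $i\times j$ matrices of rank $l$ over $\mathbb F_t$: such a matrix is a product of full-rank $i\times l$ and $l\times j$ matrices, uniquely up to $GL_l(\mathbb F_t)$. Count all matrices, and then all pairs consisting of a matrix and a vector in its kernel. This gives
\[
\sum_lR_l(i,j)=t^{ij},\qquad\sum_lt^{j-l}R_l(i,j)=t^{ij}+(t^j-1)\,t^{i(j-1)} .
\]
For fixed $i,j$, these are identities between rational functions of $t$ that hold at every prime. They therefore hold at $t=q^{-2}$.

Divide the second identity by $t^j$ and subtract it from the first. The result is $\sum_l\lambda_lR_l(i,j)=\lambda_i\lambda_jt^{ij}$. Since $q^{(i-j)^2}=q^{i^2}q^{j^2}t^{ij}$, we get for $0\le i,j\le d$
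\[
(\lambda_d-\lambda_i\lambda_j)\,q^{(i-j)^2}=\sum_{l=0}^d\frac{\lambda_d-\lambda_l}{\psi_l(l)}\;q^{i^2}\psi_l(i)\;q^{j^2}\psi_l(j).
\]
This is a nonnegative combination of positive semidefinite matrices of rank one.

The first identity is also a triangular factorization of $K_N$. Its $l$-th pivot is $t^{-l^2}\psi_l(l)=\lambda_1\cdots\lambda_l$, which gives the ratio of determinants.
\end{proof}

\subsection{Proof of Theorem~\ref{th:scr}}
Let $P=[p^{(j-j')^2}]_{1\le j,j'\le r}\succ0$. If $\Phi$ equals $\phi_i>0$ on column $i$, then
\begin{equation}\label{eq:lyap}
\Phi\Sigma+\Sigma\Phi=\bigl[(\phi_i+\phi_{i'})\,q^{(i-i')^2}\bigr]\otimes P+2\eta\,\Phi .
\end{equation}
In (a) and (b) it suffices to bound $\rho_1$. The bounds on mutual information then follow from \eqref{eq:cc}, because $-\frac12\log(1-\sech^2z)=\log\coth z$.

\medskip\noindent{\bf Part (a).} Restrict $\Sigma$ to the $d+1$ columns concerned, and number them $0,\dots,d$. Let $s=\sqrt{\lambda_d}$, so that $0\le\lambda_i\le s^2<s$. Put $\phi_i=(s+\lambda_i)/(s-\lambda_i)>0$. Then
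\[
\phi_i+\phi_{i'}=\frac{2(\lambda_d-\lambda_i\lambda_{i'})}{(s-\lambda_i)(s-\lambda_{i'})},
\]
so \eqref{eq:lyap} is positive semidefinite by Lemma~\ref{le:psd}. We have $\phi_0=1$ and $\phi_d=(1+s)/(1-s)$. Lemma~\ref{le:weight} gives $\rho_1\le\sqrt{1-s^2}=q^d$.

\medskip\noindent{\bf Part (b).} Take $\phi_i=e^{-2\gamma i}$ on the whole grid. We show that \eqref{eq:lyap} is positive semidefinite. Lemma~\ref{le:weight} then gives $\rho_1\le\sech(\gamma d)$. Multiplying \eqref{eq:lyap} by $\Sigma^{-1}$ on both sides shows that the lemma applies to $\Sigma^{-1}$ too.

If $\gamma$ is the first entry in \eqref{eq:gamma}, then $\phi_i=q^{2i}$ and
\[
\phi_i+\phi_{i'}=(\lambda_n-\lambda_i\lambda_{i'})+q^{2n}+\phi_i\phi_{i'} .
\]
After multiplication by $q^{(i-i')^2}$, each of the three terms gives a positive semidefinite matrix, the first by Lemma~\ref{le:psd}.

Otherwise $\gamma=\pi/(\ell_1\sqrt{8\mu})$, where $\mu\ge1$ is the logarithm in \eqref{eq:gamma}. The matrix \eqref{eq:lyap} is congruent to $T\otimes P+\eta I$, where $T=[q^{(i-i')^2}\cosh(\gamma(i-i'))]$. The row sums of $P$ are at most $1+\sqrt{2\pi}\,\ell_2$, so $\|P\|\le1+3\ell_2$. It therefore suffices to show that the symbol of the Toeplitz matrix $T$ is at least $-\eta/(1+3\ell_2)$.

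By Poisson summation, the symbol at frequency $\omega$ is
\[
\sqrt{2\pi}\,\ell_1\,e^{\ell_1^2\gamma^2/2}\sum_{\xi\in\omega+2\pi\mathbb Z}e^{-\ell_1^2\xi^2/2}\cos(\ell_1^2\gamma\xi).
\]
A term is negative only if $\ell_1|\xi|>\sqrt{2\mu}$. On each side of the origin, the absolute values of such terms add up to at most
\[
e^{-\mu}\sum_{j\ge0}e^{-(2\pi\ell_1j)^2/2}\le e^{-\mu}\Bigl(1+\frac1{2\sqrt{2\pi}\,\ell_1}\Bigr).
\]
Also $e^{\ell_1^2\gamma^2/2}\le e^{\pi^2/16}<1.9$. So the symbol is at least
\[
-1.9\,(2\sqrt{2\pi}\,\ell_1+1)\,e^{-\mu}\ge-(10\ell_1+2)\,e^{-\mu}\ge-\eta/(1+3\ell_2).
\]

\noindent{\bf Part (c).} The covariance matrix of $N$ consecutive columns of the pattern is $K_N\otimes P_0$, where $P_0$ is a fixed $\kappa\times\kappa$ matrix. By Lemma~\ref{le:psd}, the entropy of one column given the preceding $N$ is a constant plus $\frac\kappa2\log(\lambda_1\cdots\lambda_N)$. Hence $H(F\mid C)-H(F\mid Y\cup C)=-\frac\kappa2\log\lambda_d$. \qed

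\section{Entropy-Based Path Planning}
\subsection{Proof of Theorem~\ref{th:ent}}\label{ap:ent}
For $S\subseteq\D$ with column slices $S_1,\dots,S_n$, let $c_S(a,b)=I(S_a;S_b\mid S_{a+1:b-1})$. The chain rule gives
\begin{equation}\label{eq:chain}
H(S)=\sum_aH(S_a)-\sum_{a<b}c_S(a,b),\qquad H_m(S)-H(S)=\sum_{b-a>m}c_S(a,b).
\end{equation}
There are $n-d$ pairs with $b-a=d$. For each of them, Theorem~\ref{th:scr}(a) gives $0\le c_x(a,b)\le kh(d)$. This proves the two inequalities, and Theorem~\ref{th:scr}(c) gives the equality case. Finally, if $\hat x$ maximizes $H_m$, then every $x$ satisfies
\[
H(x)\le H_m(x)\le H_m(\hat x)\le H(\hat x)+k\beta_m .
\]
This is the loss bound. \qed

\subsection{Proof of Some Lemmas}\label{ap:lem}
The lemmas here serve both Theorem~\ref{th:entlow} and Theorem~\ref{th:milow}. The idea is to tune $p$ so that the surrogate narrowly prefers straight paths to a periodic competitor. The surrogate overrates straight paths more than it does the competitor, so the competitor is in fact better.

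Fix $m,k,r,\eta$, and let $q\to0$ with $p^2=\tau q^2$ and $\tau$ bounded. Implied constants do not depend on $n$. Write $\Sigma/(1+\eta)=I+E$. The matrix $E$ is nonnegative, with zero diagonal and row sums $O(q)$.

\begin{lemma}\label{le:walk}
Let $Y$ lie in column $i$. Let $C$ lie in columns $i-m,\dots,i+m$ and be disjoint from $Y$, and let $F$ lie outside these columns. Let $N$ be the number of horizontal segments of $m+2$ consecutive locations that have one end in $Y$, the other end in $F$, and their interior in $C$. Then
\[
I(Y;F\mid C)=\tfrac12\,\bar q^{\,2m+2}\,(N+O(q)).
\]
\end{lemma}
\begin{proof}
Expand $R=E_{YF}-E_{YC}(I+E_{CC})^{-1}E_{CF}$ in a Neumann series. The entry $R_{yz}$ is a signed sum over walks from $y$ to $z$ with interior in $C$. The weight of a walk is the product of the entries of $E$ along it.

Consider the walks from a fixed $y$ that end to the right of column $i+m$. Tilt the weight of each step by the factor $\bar q^{-s}$, where $s$ is its signed horizontal displacement. A unit step to the right within a row then has weight $1$. All other steps from a location have total tilted weight $O(q)$. A run of unit right steps has length at most $2m+1$. So the walks with exactly $j$ other steps have total tilted weight at most $(2m+2)^{j+1}O(q)^j$, and the sum over $j\ge1$ is $O(q)$.

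The true weight of each walk is at most $\bar q^{\,m+1}$ times its tilted weight. The walks with $j=0$ are the rightward segments counted by $N$, and each has weight $\bar q^{\,m+1}$. Walks ending on the left are handled symmetrically. Thus the squared Frobenius norm of $R$ is $\bar q^{\,2m+2}(N+O(q))$.

After division by $1+\eta$, both $\Sigma_{YY|C}$ and $\Sigma_{FF|C}$ are $I+O(q)$ in operator norm. The lemma now follows from \eqref{eq:cc}.
\end{proof}

From now on we identify $x_i$ with its set of rows and call it a \emph{letter}. We use two configurations.
\begin{itemize}
\item \emph{Entropy.} Here $r=2k-1$, $D=k-1$, and $\theta=1$. The letter $A$ consists of the odd rows, and $U$ consists of row $1$ and the even rows. We let $v(X)$ count the pairs of adjacent rows that are both in $X$.
\item \emph{Mutual information.} Here $r=2k+1$, $D=k$, and $\theta=2$. The letter $A$ consists of the even rows, and $U=\{1,3,\dots,2k-1\}$. We let $v(X)$ count the pairs of adjacent rows that are both in $X$ or both outside $X$.
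\end{itemize}
A letter other than $A$ is a \emph{defect}. In both configurations $v(A)=0$, $v(U)=1$, and $v(X)\ge1$ for every defect $X$. Also $|X\setminus X'|\le D$ for all letters, and $|U\setminus A|=D$.

Let $J$ be the surrogate that the planner maximizes. Let $M=m$ for MEPP$(m)$ and CMIPP$(m)$, and let $M=2m$ for M$^2$IPP$(m)$.

\begin{lemma}\label{le:trans}
For each of the three planners and all small $q$, there are $\tau=2\theta D+O(\sqrt q)$ and a periodic word $B$ with the following properties.
\begin{enumerate}
\item[(i)] Any $M+1$ consecutive letters of $B$ include a defect. Every defect $X$ in $B$ has $|X\setminus A|=D$, and both of its neighbors are $A$.
\item[(ii)] Let $n\ge q^{-2m-1}$, let $x^B$ be the first $n$ letters of $B$, and let $\hat x$ maximize $J$. Then $\hat x$ has $O(n\sqrt q)$ defects, and $J(\hat x)-J(x^B)=O(nq^{2m+5/2})$.
\end{enumerate}
\end{lemma}
\begin{proof}
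Consider the de Bruijn graph whose vertices are the words of $M$ letters and whose edges are the words of $M+1$ letters. Paths $x$ correspond to walks with $n-M$ edges. Weight each edge by the corresponding stage term of $J$, minus the value of that term at $A^{M+1}$. The loop $A^{M+1}$ then has weight $0$.

For a set $S$ of bounded size,
\begin{equation}\label{eq:expand}
\tfrac12\log\det(I+E_{SS})=-\tfrac14\operatorname{tr}(E_{SS}^2)+O(q^3)=-\tfrac12\bar q^{\,2}(\tau n_{\rm v}+n_{\rm h})+O(q^3),
\end{equation}
where $n_{\rm v}$ and $n_{\rm h}$ count the vertically and horizontally adjacent pairs in $S$. So every edge has weight $O(q^2)$, and $J(x)-J(A^n)$ is the weight of the walk plus $O(q^2)$.

Let $\langle\cdot\rangle$ denote the average along a cycle. The mean edge weight of a cycle is
\begin{equation}\label{eq:mean}
-\tfrac12\bar q^{\,2}\,\mathrm{cost}+O(q^3),\qquad\mathrm{cost}=\bigl\langle\tau v(x_i)-\theta\,|x_i\setminus x_{i-1}|\bigr\rangle .
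\end{equation}
For MEPP$(m)$ and CMIPP$(m)$, this follows directly from \eqref{eq:expand}. For M$^2$IPP$(m)$, \eqref{eq:expand} shows that the stage term is
\[
\tfrac12\bar q^{\,2}\bigl(\tau(2k-v(x_i))+|x_i\setminus x_{i-1}|+|x_i\setminus x_{i+1}|\bigr)+O(q^3),
\]
and averaging gives \eqref{eq:mean}.

Let $\nu_i$ be $1$ if $x_i$ is a defect and $0$ otherwise. Then $s_i=D(\nu_{i-1}+\nu_i)-|x_i\setminus x_{i-1}|$ is a nonnegative integer. With $\tau_0=2\theta D$, we have
\begin{equation}\label{eq:cost}
\mathrm{cost}\ge(\tau-\tau_0)\langle\nu_i\rangle+\theta\langle s_i\rangle .
\end{equation}
Call a simple cycle \emph{nontrivial} if it is not the loop $A^{M+1}$. Such a cycle has a defect among any $M+1$ consecutive letters, so $\langle\nu_i\rangle\ge1/(M+1)$. Let $-G(\tau)$ be the largest mean weight of a nontrivial simple cycle. The function $G$ is continuous.

The cycle that alternates $A$ and $U$ has cost $(\tau-\tau_0)/2$, so $G(\tau_0-\sqrt q)<0$. By \eqref{eq:mean} and \eqref{eq:cost},
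\[
G(\tau_0+\sqrt q)\ge\frac{\bar q^{\,2}\sqrt q}{2(M+1)}-O(q^3)>q^{2m+5/2}.
\]
We may therefore choose $\tau$ within $\sqrt q$ of $\tau_0$ such that $G(\tau)=q^{2m+5/2}$. Let $B$ be the word of a nontrivial simple cycle with mean weight $-G(\tau)$. Its cost is $O(q)$ by \eqref{eq:mean}, so $\langle s_i\rangle=O(\sqrt q)$ by \eqref{eq:cost}. The cycle has length at most $\chi^M$, so for small $q$ every $s_i$ is $0$. Since $|x_i\setminus x_{i-1}|\le D$, this proves (i).

For (ii), decompose the walk of $\hat x$ into simple cycles and a path with fewer than $\chi^M$ edges. If $N'$ of its edges lie on nontrivial cycles, then
\[
0\le J(\hat x)-J(A^n)\le-N'q^{2m+5/2}+O(q^2).
\]
Hence $N'=O(q^{-2m-1/2})$, and $\hat x$ has at most $N'+O(1)=O(n\sqrt q)$ defects. Moreover, $J(\hat x)\le J(A^n)+O(q^2)$ and $J(x^B)\ge J(A^n)-nq^{2m+5/2}-O(q^2)$. Since $q^2\le nq^{2m+3}$, (ii) follows.
\end{proof}

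Since $\tau_0\ge2$, the chosen $p$ lies in $(q,1)$. Let $\Delta$ be $J$ minus the true criterion, up to any additive constant. Comparing $\hat x$ with $x^B$ gives
\begin{equation}\label{eq:loss}
\text{loss}\ge\Delta(\hat x)-\Delta(x^B)-\bigl(J(\hat x)-J(x^B)\bigr).
\end{equation}
Below, a \emph{window} means $m+2$ consecutive letters.

\subsection{Proof of Theorem~\ref{th:entlow}}\label{ap:entlow}
\noindent{\bf Part (a).} By Lemma~\ref{le:walk},
\begin{align*}
\Delta(x)&=\sum_{i=m+2}^nI(x_i;x_{1:i-m-1}\mid x_{i-m:i-1})\\
&=\tfrac12\bar q^{\,2m+2}\sum_{i=m+2}^n\bigl(|x_{i-m-1}\cap\dots\cap x_i|+O(q)\bigr).
\end{align*}
For $\hat x$, the intersection has $k$ rows in all but $O(n\sqrt q)$ windows. Every window of $x^B$ contains $A$ and a defect that shares only one row with $A$, so there the intersection has at most one row. By \eqref{eq:loss} and Lemma~\ref{le:trans}(ii), the loss is at least $\frac12n\bar q^{\,2m+2}(k-1-O(\sqrt q))$.

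\medskip\noindent{\bf Part (b).} We repeat the argument with implied constants that are absolute, and so independent of $m$.

\emph{Choice of $p$.} The stage term is $H(x_i\mid x_{i-1})-\sum_{d=2}^mc_x(i-d,i)$. The term of lag $d$ differs from its value on the all-$A$ word for at most a fraction $(d+1)\langle\nu_i\rangle$ of the indices. By Theorem~\ref{th:scr}(a), it differs by at most $2h(d)=O(q^{2d})$. We apply \eqref{eq:expand} to the first term only. The error in \eqref{eq:mean} is then $O(q^3\langle\nu_i\rangle)$.

So for all $q$ below an absolute constant and all $m$, we have $G(\tau_0-\sqrt q)<0$ and
\[
G(\tau_0+\sqrt q)\ge\frac{q^{5/2}}{4(m+1)}>q^{2m+5/2}.
\]
Choose $\tau$ and $B$ as before. We still have $\langle s_i\rangle=O(\sqrt q)$. The word $B$ does not contain $A^{m+1}$, and $s_i=2$ whenever $x_{i-1}=x_i\ne A$. Hence only a fraction $O(\sqrt q)$ of the windows of $B$ are constant.

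\emph{Nonconstant windows.} Let $d=m+1$, and let $x_0,\dots,x_d$ be a nonconstant window. Put $Y=x_0$, $C=x_{1:d-1}$, $F=x_d$, and $W=Y\cup C$. Let $W'$ be $C\cup F$ moved one column to the left. Taking Schur complements,
\[
\rho_1\rho_2=\frac{|\det\Sigma_{W,\,C\cup F}|}{\sqrt{\det\Sigma_{WW}\det\Sigma_{W'W'}}}
=q^{2d}\,\frac{|\det\Sigma_{WW'}|}{\sqrt{\det\Sigma_{WW}\det\Sigma_{W'W'}}} .
\]
The second equality uses $\eta=0$, $k=2$, and $q^{(i'+1-i)^2}=q^{-2i}\,q^{(i'-i)^2}\,q^{2i'+1}$ for $0\le i,i'<d$.

The last fraction is the product of the cosines of the principal angles between the spans of $Z_W$ and $Z_{W'}$. It is at most the smallest of these cosines. The window is nonconstant, so there is some $y\in W\setminus W'$. The smallest cosine is then at most $(\Sigma_{yW'}\Sigma_{W'W'}^{-1}\Sigma_{W'y})^{1/2}=O(q)$. Thus $\rho_2^2\le\rho_1\rho_2=O(q^{2d+1})$. Since $\rho_1\le q^d$, we obtain $c_x(0,d)\le(1+O(q))\,h(m+1)$.

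\emph{Conclusion.} Fix $q$ and $m$, and let $n\to\infty$. Lags greater than $m+1$ contribute $O(q^2)\,n\,h(m+1)$ to \eqref{eq:chain}. Therefore
\[
\Delta(x^B)\le(1+O(\sqrt q))\,n\,h(m+1)+o(n).
\]
The cycle decomposition in Lemma~\ref{le:trans} shows that the number of defects of $\hat x$ stays bounded, and that $J(\hat x)-J(x^B)\le nq^{2m+5/2}+o(n)$. By Theorem~\ref{th:scr}(c), $\Delta(\hat x)\ge2n\,h(m+1)-o(n)$. Since $h(m+1)\ge\frac12q^{2m+2}$, \eqref{eq:loss} gives a loss of at least $(\frac12-O(\sqrt q))\,nq^{2m+2}-o(n)$. This proves (b). \qed

\section{Mutual Information-Based Path Planning}\label{ap:mi}
\subsection{Proof of Theorem~\ref{th:mitime}}
The accounting follows that for MEPP$(m)$ in \cite{CLD}. By stationarity, all stages of \eqref{eq:dp} share one table of $\chi^{m+1}$ rewards. Each entry costs $O((rm)^3)$, as does each of the $\chi^m$ initial terms. Each stage then takes $O(\chi^{m+1})$ operations. \qed

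\subsection{Proof of Theorem~\ref{th:mi}}
Suppose that a surrogate minus the true criterion always lies in an interval of length $\epsilon$. Then any maximizer of the surrogate loses at most $\epsilon$.

For CMIPP$(m)$, apply Theorem~\ref{th:ent} to $x$, and also to $u$, which has $r-k$ locations per column. This gives
\[
0\le H_m(x)+H_m(u)-H(\D)-I(x;u)\le r\beta_m .
\]

For M$^2$IPP$(m)$, the chain rule turns \eqref{eq:m2} into $\sum_{i=1}^nI(x_i;u_{a_i:b_i}\mid x_{a_i:i-1})$. Here $[a_i,b_i]$ is $[1,2m]$ for $i\le m$, is $[n-2m,n]$ for $i\ge n-m$, and is $[i-m,i+m]$ otherwise. In each case it contains all columns of the grid within distance $m$ of column $i$. Similarly, $I(x;u)=\sum_iI(x_i;u\mid x_{1:i-1})$. The surrogate minus the criterion is thus $\sum_i(\Delta_i^+-\Delta_i^-)$, where
\begin{gather*}
\Delta_i^+=I(x_i;x_{1:a_i-1}\mid x_{a_i:i-1}),\qquad\Delta_i^-=I(x_i;F_i\mid C_i),\\
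C_i=x_{a_i:i-1}\cup u_{a_i:b_i},\qquad F_i=(x_{1:i-1}\cup u)\setminus C_i .
\end{gather*}
We have $\Delta_i^+=\sum_{a<a_i}c_x(a,i)$, so $0\le\sum_i\Delta_i^+\le k\beta_m$. Next, expand $\Delta_i^-$ by the chain rule, one column of $F_i$ at a time, and apply Theorem~\ref{th:scr}(b). This bounds $\Delta_i^-$ by the sum of $k\,g(|a-i|)$ over the columns $a$ with $|a-i|>m$. Hence $0\le\sum_i\Delta_i^-\le2k\bar\beta_m$. The difference lies in $[-2k\bar\beta_m,\,k\beta_m]$. \qed

\subsection{Proof of Theorem~\ref{th:milow}}
Use Lemma~\ref{le:trans} with the mutual information configuration. Every defect of $B$ is now disjoint from $A$.

For CMIPP$(m)$, apply Lemma~\ref{le:walk} to $x$ and to $u$. Each window contributes $\frac12\bar q^{\,2m+2}(N+O(q))$ to $\Delta$, where $N$ counts the rows that are sampled in all of its columns or in none. For $\hat x$ we have $N=r$ in all but $O(n\sqrt q)$ windows. For $x^B$ we have $N\le r-2k=1$ in every window. By \eqref{eq:loss}, the loss is at least $\frac12n\bar q^{\,2m+2}(r-1-O(\sqrt q))$.

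For M$^2$IPP$(m)$, consider $m+2\le i\le n-m-1$. The other $O(1)$ indices contribute $O(q^{2m+2})$ by Theorem~\ref{th:scr}. The set $C_i$ contains all of columns $i-m,\dots,i-1$, and $F_i$ contains all of column $i-m-1$. So Lemma~\ref{le:walk} gives $\Delta_i^+-\Delta_i^-=\frac12\bar q^{\,2m+2}(N_i+O(q))$, where
\[
N_i=|x_{i-m-1}\cap\dots\cap x_i|-k-|x_i\cap u_{i+1}\cap\dots\cap u_{i+m+1}|\le0 .
\]
For $\hat x$ we have $N_i=0$ for all but $O(n\sqrt q)$ indices. For $x^B$ we have $N_i\le-k$ whenever the window ending at $i$ contains a defect. Consecutive defects of $B$ are at most $2m+1$ apart, so this happens for at least $n/2-O(1)$ indices. By \eqref{eq:loss}, the loss is at least $\frac12n\bar q^{\,2m+2}(k/2-O(\sqrt q))$. \qed

\section{Path Planning for Large Teams}\label{ap:team}
\subsection{Proof of Theorem~\ref{th:team}}
For entropy, let $f(S)=\frac12\log\det\Sigma_{SS}$. For mutual information, let
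\[
f(S)=\tfrac12\log\det\Sigma_{SS}+\tfrac12\log\det(\Sigma^{-1})_{SS}.
\]
This equals $I(S;\D\setminus S)$ by Jacobi's identity for complementary minors. In both cases $f(x)$ is the criterion up to an additive constant. Both \eqref{eq:chain} and Theorem~\ref{th:scr}(b) apply to each of the at most two summands of $f$.

For $s=1,2$, put $g_s(d)=\log\coth(d/(2\ell_s^2))$. Theorem~\ref{th:scr}(b) holds with $g_1$ for columns and, by symmetry, with $g_2$ for rows. We have
\[
\Omega_s:=\sum_{d\ge1}d\,g_s(d)=\sum_{j\text{ odd}}\frac2j\sum_{d\ge1}d\,e^{-jd/\ell_s^2}\le\sum_{j\text{ odd}}\frac{2\ell_s^4}{j^3}<\tfrac52\,\ell_s^4 .
\]

Cut the grid after every $L$-th column to form \emph{slabs}. By \eqref{eq:chain}, the difference $\sum_{\text{slabs }T}f(x\cap T)-f(x)$ is a sum of conditional mutual informations, over pairs of columns in different slabs. There are fewer than $n/L$ cuts, and each separates at most $d$ pairs at distance $d$. So the difference lies in $[0,\,2\Omega_1kn/L]$.

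For a shift $t\in\{0,\dots,L-1\}$, cut each slab into \emph{cells} by starting a new cell at every row congruent to $t$ modulo $L$. Let $e_t(y)\in\{1,\dots,L\}$ satisfy $j_y+e_t(y)\equiv t\pmod L$, and define the penalty
\[
\pi_t(y)=2\sum_{d\ge e_t(y)}g_2(d).
\]
Apply \eqref{eq:chain} to the rows of each slab, and charge each separated pair of rows to the sampled locations in the row of smaller index. This shows that the horizontal cuts increase the sum of the $f$-values by an amount in $[0,\sum_{y\in x}\pi_t(y)]$. Therefore
\[
f_t(x):=\sum_{\text{cells }Q}f(x\cap Q)-\sum_{y\in x}\pi_t(y)
\]
satisfies
\[
f(x)-\sum_{y\in x}\pi_t(y)\le f_t(x)\le f(x)+2\Omega_1kn/L .
\]

The algorithm returns the paths $\hat x$ of a pair $(\hat t,\hat x)$ that maximizes $f_t(x)$. For each $y$, the average of $\pi_t(y)$ over $t$ is at most $2\Omega_2/L$. So for optimal paths $x^*$, some $t$ has $f_t(x^*)\ge f(x^*)-2\Omega_2kn/L$. Hence
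\[
f(\hat x)\ge f(x^*)-2(\Omega_1+\Omega_2)\,kn/L\ge f(x^*)-5kn(\ell_1^4+\ell_2^4)/L .
\]

It remains to maximize $f_t$. The slabs can be treated independently. Within a slab, process the cells in order by dynamic programming. The state records how many locations have been chosen so far in each column, and the final state must be $(k,\dots,k)$. There are at most $(k+1)^L$ states. Each cell has at most $2^{L^2}$ subsets, and each subset is evaluated in $O(L^6)$ time. There are $L$ shifts, with at most $rn$ cells each. Computing $\Sigma^{-1}$ once takes $O((rn)^3)$ time. Together these give the stated running time. \qed

\end{document}
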